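\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\let\epsilon\varepsilon
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\lsup}{\lVert\ell\rVert_\infty}
\DeclareMathOperator{\im}{im}

\title{A Sharp Threshold for High-arity Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

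\begin{abstract}
Coregliano and Opich proved that a high-arity sample compression scheme yields high-arity PAC learnability if it keeps $o(m/\ln m)$ out of $m$ points and $o(m)$ extra bits. For bounded losses that vanish exactly on correct guesses, we show that it suffices to keep fewer than $\floor{m/2}$ points at a single sample size $m$, with any finite number of extra bits. In the non-partite setting of arity $k$ the threshold is $\floor{(m-k+1)/2}$. Both thresholds are exact, and the label space may be infinite. We also show that the converse implication fails in every arity $k\geq 2$.
\end{abstract}

\section{Introduction}

How much of a sample must a compression scheme discard before we can conclude that its class is learnable? Such a scheme replaces a labeled sample of size $m$ by a subsample of size $s_m$ and one of $h_m$ headers, from which all the labels can be recovered. The argument of Littlestone--Warmuth~\cite{LW86} takes a union bound over subsamples and headers, so it needs both to be few. In the other direction, classical PAC learnability implies compression~\cite{DMY16,MY16}.

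In high-arity learning theory, hypotheses are functions of $k$ variables and a sample carries a label on every $k$-tuple of its points. The variables range either over $k$ spaces (the partite setting) or over one (the non-partite setting). The works closest to this one are the following.
\begin{itemize}
\item In~\cite{LM19}, Livni--Mansour characterized high-arity uniform convergence by the VC dimension of slices, which are obtained by fixing all variables but one.
\item In~\cite{CM24,CM25}, Coregliano--Malliaris defined $k$-PAC learnability. For finitely many labels, they characterized it by finiteness of the slicewise Natarajan dimension.
\item In~\cite[Theorems~2.4 and~3.4]{CO26}, Coregliano--Opich defined high-arity compression schemes and showed, in both settings and for bounded losses, that a scheme with
\begin{equation}\label{eq:CO}
\ln h_m+s_m\ln m=o(m)\qquad(m\to\infty)
\end{equation}
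implies $k$-PAC learnability. They left the converse open. We know of no later improvement.
\end{itemize}

Call a loss \emph{definite} if it vanishes exactly on correct guesses, as the $0/1$-loss and all metrics do. Our main results (Theorems~\ref{thm:part} and~\ref{thm:nonpart}) say that for bounded definite losses, over any standard Borel label space, condition~\eqref{eq:CO} can be replaced by
\[
s_m<\floor{m/2}\quad\text{(partite)},\qquad
s_m<\floor{(m-k+1)/2}\quad\text{(non-partite)}
\]
for \emph{one} value of $m$, with \emph{no condition on} $h_m$. Some non-learnable classes attain equality for all $m\geq k$. With an unrestricted header the union bound gives nothing, so we build new learners using Ramsey's Theorem and, in the non-partite case, the Aldous--Hoover Theorem.

For $k\geq2$, the new hypothesis covers strictly more classes. Indeed, with finitely many labels,~\eqref{eq:CO} forces the \emph{classical} Natarajan dimension to be finite (Theorems~\ref{thm:partcollapse} and~\ref{thm:nonpartcollapse}), and the new hypothesis does not. We also refute the converse: there is a $k$-PAC learnable class that cannot be compressed below $\floor{m/2}$ points, whatever the header (Propositions~\ref{prop:partex} and~\ref{prop:nonpartex}). For general bounded losses, we show that a condition on the header is necessary, and we improve the error bound of~\cite{CO26} quadratically (Section~\ref{subsec:general}).

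\subsection{Other related work}

The exponential bound of Moran--Yehudayoff~\cite{MY16} for compressing VC classes was recently made nearly quadratic~\cite{CGJ26}, and it was extended to proper schemes by Chernikov~\cite{Che26}. These results concern arity one and go from learning to compression.

We borrow several ideas. Lemma~\ref{lem:ramsey} is modeled on the alternation argument for indiscernible sequences in NIP theories (see~\cite[Chapter~2]{Sim15}). Reducing infinitely many labels to a list, and then using the Natarajan dimension, is the strategy of Brukhim--Carmon--Dinur--Moran--Yehudayoff~\cite{BCDMY22}. The predictor in Lemma~\ref{lem:unary} is a one-inclusion predictor~\cite{HLW94}. Lemma~\ref{lem:packing} is a relative of the slicewise packing lemmas of~\cite{CT20,CM25}, and exchangeability was brought to high-arity learning in~\cite{CM24}. Matchings appear as a class of slicewise dimension one in Holzman--Moran--Shlimovich~\cite{HMS26}.

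\subsection{General notation}

We write $[n]=\{1,\ldots,n\}$, let $(V)_k$ be the set of injections $[k]\to V$, and put $(n)_k=|([n])_k|$. Domains and label spaces are non-empty standard Borel spaces, and ties are broken using fixed Borel linear orders. A map $u\mapsto H_u$ whose values are functions is called \emph{measurable} if $(u,z)\mapsto H_u(z)$ is measurable. Section~\ref{subsec:meas} shows that our learners can also meet the slightly stronger requirement of~\cite{CO26}.

A family of functions \emph{shatters} $a_1,\ldots,a_N$ if there are labels $y_v^0\neq y_v^1$ such that, for each $\omega\in\{0,1\}^N$, some member sends $a_v$ to $y_v^{\omega_v}$ for all $v$. Its \emph{Natarajan dimension} is the supremum of such $N$. By Natarajan's Lemma~\cite[Lemma~29.4]{SB14}, a family of dimension at most $d$ on $n$ points, with at most $T$ labels at each point, has at most $(nT^2)^d$ members.

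\section{Partite setting}

We begin with the definitions of~\cite{CM24,CO26} in condensed form.

\begin{definition}[Partite setting]\label{def:part}
Let $Z=X_1\times\cdots\times X_k$ and let $Y$ be a label space.
\begin{enumerate}
\item A \emph{hypothesis} is a measurable $H\colon Z\to Y$, and $\cH$ denotes a class of hypotheses. A \emph{loss} is a measurable $\ell\colon Z\times Y\times Y\to\RR_{\geq0}$. It is \emph{definite} if $\ell(z,y,y')=0$ is equivalent to $y=y'$.
\item A \emph{labeled sample} of size $m$ is a pair $(x,y)\in\prod_iX_i^m\times Y^{[m]^k}$. Here $y_\alpha$ is the label of $x_\alpha=(x_{1,\alpha_1},\ldots,x_{k,\alpha_k})$. Maps $\beta_1,\ldots,\beta_k\colon[n]\to[m]$ give a sample $\beta^\#(x,y)$ of size $n$, with points $x_{i,\beta_i(v)}$ and the inherited labels. It is a \emph{subsample} if all $\beta_i$ are injective.
\item The \emph{empirical loss} is $L_{x,y}(H)=m^{-k}\sum_\alpha\ell(x_\alpha,H(x_\alpha),y_\alpha)$. For a product probability measure $\mu=\bigotimes_i\mu_i$ and a hypothesis $F$, the \emph{total loss} is $L_{\mu,F}(H)=\EE_{z\sim\mu}\,\ell(z,H(z),F(z))$. The sample, respectively $F$, is \emph{realizable} if the corresponding loss has infimum $0$ over $\cH$.
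\item A \emph{random sample} has independent points $x_{i,v}\sim\mu_i$ and is labeled by $F$. The class $\cH$ is (improperly) \emph{$k$-PAC learnable} if there are a measurable map from labeled samples to hypotheses and a function $m^{\mathrm{PAC}}$ with the following property. For all $\epsilon,\delta\in(0,1)$, all $\mu$ and all realizable $F$, the output on a random sample of size at least $m^{\mathrm{PAC}}(\epsilon,\delta)$ has total loss at most $\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

If $F$ is realizable, then a random sample is almost surely realizable, since $\EE L_{x,y}(H)=L_{\mu,F}(H)$. If $(x,y)$ is realizable, then so is every $\beta^\#(x,y)$, since its empirical loss is at most $m^kL_{x,y}$.

\begin{definition}[Partite compression schemes]\label{def:partcomp}
A \emph{selection scheme} consists of integers $0\leq s_m\leq m$ and $h_m\geq1$ and measurable maps $\kappa_m,\rho_m$ for $m\in\NN$. Given a labeled sample of size $m$, the map $\kappa_m$ selects a subsample of size $s_m$ and a header $\eta\in[h_m]$. The map $\rho_m$ sends any labeled sample of size $s_m$ and any header to a hypothesis, their \emph{reconstruction}.

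The scheme is \emph{valid at $m$} for $\cH$ and $\ell$ if $L_{x,y}(\rho_m(\kappa_m(x,y)))=0$ for every realizable $(x,y)$ of size $m$. It is a \emph{compression scheme} if it is valid at every $m$.
\end{definition}

Our first lemma replaces the union bound. The number of headers will affect only the size of $N$.

\begin{lemma}\label{lem:ramsey}
For all positive integers $w,g$ there is $N=N(w,g)$ with the following property. Let $s<\floor{w/2}$. For each $S\subseteq[N]$ with $|S|\leq s$, let $\cG_S\subseteq\{0,1\}^N$ have at most $g$ elements. Then there are a set $W\subseteq[N]$ of size $w$ and $\omega\in\{0,1\}^N$ such that no member of any $\cG_S$ with $S\subseteq W$ agrees with $\omega$ on $W$.
\end{lemma}

\begin{proof}
Adding or repeating vectors if needed, write $\cG_S=\{G_{S,1},\ldots,G_{S,g}\}$. For $r\leq s+1$, color each set $R=\{v_1<\cdots<v_r\}$ by the matrix
\[
\bigl(G_{R\setminus\{v_t\},j}(v_t)\bigr)_{t\in[r],\,j\in[g]}.
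\]
If $N$ is large in terms of $w$ and $g$, then applying Ramsey's Theorem once for each $r$ gives a $w$-set $W$ on which the color depends only on $r$. Let $\omega$ alternate along $W$.

The set $W$ contains $s+1$ disjoint pairs of consecutive elements, so any $S\subseteq W$ with $|S|\leq s$ misses one such pair $\{v,v'\}$. The sets $S\cup\{v\}$ and $S\cup\{v'\}$ have the same color, and $v,v'$ occupy the same position in them. Hence $G_{S,j}(v)=G_{S,j}(v')$ for all $j$, while $\omega_v\neq\omega_{v'}$.
\end{proof}

Next we treat one variable. Let $\rho$ be a measurable map from $(X\times Y)^s\times[h]$ to functions $X\to Y$. Call a function $f$ \emph{admissible} on a finite set $D\subseteq X$ if, for every sequence of $m$ points of $D$ labeled by $f$, some $s$ of its terms (in some order) and some header have a reconstruction that agrees with $f$ on the whole sequence.

\begin{lemma}\label{lem:unary}
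Let $s<\floor{m/2}$. There are a constant $C=C(m,h)$ and measurable predictors $P_r\colon(X\times Y)^r\times X\to Y$, for $r\geq1$, such that for every measurable $f\colon X\to Y$ and all i.i.d.\ points $u_0,\ldots,u_r$,
\[
\PP\Bigl[f\text{ is admissible on }\{u_0,\ldots,u_r\}\text{ and }
P_r\bigl((u_v,f(u_v))_{v=1}^r,u_0\bigr)\neq f(u_0)\Bigr]\leq Cr^{-1/3}.
\]
If $\rho$ depends measurably on a parameter, then so does $P_r$.
\end{lemma}

\begin{proof}
Let $n=\floor{\sqrt{r/2}}$. By enlarging $C$, we may assume that $n\geq m$. Call the examples with indices $n+1,\ldots,n+n^2$ the \emph{base}, and let $D=\{u_0,\ldots,u_n\}$. Let $L(u)$ be the set of values at $u$ of all reconstructions from $s$ base examples and any header. Thus $|L(u)|\leq T:=hn^{2s}$.

We first show that these lists usually contain the true labels. Fix $i\in\{0,\ldots,n\}$ and consider $i$ together with the $n^2$ base indices. Call one of these indices $v$ \emph{bad} if no reconstruction from the other $n^2$ takes the value $f(u_v)$ at $u_v$. If $f$ is admissible on these points, then fewer than $m$ indices are bad. Otherwise, apply admissibility to $m$ bad indices: one of them is not selected, and its label is reconstructed. By symmetry, the probability that $f$ is admissible on these points and $f(u_i)\notin L(u_i)$ is at most $m/(n^2+1)$. The sum over $i$ is at most $2m/n$.

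Now fix the base. Let $V$ be the set of functions $g\colon D\to Y$ that are admissible on $D$ and satisfy $g(u)\in L(u)$ for all $u\in D$. We claim that $V$ has Natarajan dimension less than $N=N(m,h(2m)^s)$. Suppose that it shatters $a_1,\ldots,a_N$ with labels $y_v^0,y_v^1$. Let $\cG_S$ consist of the vectors $(\one[H(a_v)=y_v^1])_{v\in[N]}$, where $H$ ranges over the reconstructions from examples $(a_v,y_v^b)$ with $v\in S$ and $b\in\{0,1\}$. There are at most $h(2m)^s$ of these. Take $W,\omega$ from Lemma~\ref{lem:ramsey}, and take $g\in V$ realizing $\omega$. Admissibility of $g$, applied to $(a_v)_{v\in W}$, gives a member of some $\cG_S$ with $S\subseteq W$ that agrees with $\omega$ on $W$. This contradiction proves the claim, so
\[
|V|\leq\bigl((n+1)T^2\bigr)^N.
\]

Every non-empty $V'\subseteq V$ has a member that is distinguished from all other members by its values on at most $\log_2|V'|$ points. To find one, repeatedly pick a point where the remaining functions disagree and keep those taking a least frequent occurring value. We can therefore order $V$ as $g_1,g_2,\ldots$ so that $g_j$ is distinguished from all later functions on a set $D_j$ of size at most $\log_2|V|$. Make all choices lexicographically, so that they depend only on the base and on the set $D$. The predictor returns the value at $u_0$ of the \emph{last} function consistent with the labels of $u_1,\ldots,u_n$, or a fixed label if there is none.

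Suppose that $f|_D=g_j$ and the prediction is wrong. Then a later function differs from $g_j$ only at $u_0$. So $u_0\in D_j$, and $u_0$ occurs only once among $u_0,\ldots,u_n$. At most $|D_j|$ of the $n+1$ positions have these two properties. By symmetry, the probability in the statement is at most
\[
\frac{2m}{n}+\frac{N\log_2((n+1)T^2)}{n+1}=O_{m,h}\Bigl(\frac{\ln r}{\sqrt r}\Bigr).
\]
The construction uses finitely many evaluations of $\rho$ and finitely many comparisons, so it is measurable, jointly with any parameter.
\end{proof}

Call a partite sample \emph{collinear} if, for some direction $i$, the points $x_{j,v}$ with $j\neq i$ do not depend on $v$, and $y_\alpha$ depends only on $\alpha_i$. The learner in the next theorem moves from the sample to the test point one coordinate at a time, so it uses the scheme only on such samples.

\begin{theorem}\label{thm:part}
Let $\cH$ be a $k$-partite class with any standard Borel label space, and let $\ell$ be a bounded definite loss. Suppose that a selection scheme is valid at some $m$ with
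\[
s_m<\floor{m/2}.
\]
Then $\cH$ is $k$-PAC learnable. For fixed $k,m,h_m$, the learning guarantee is polynomial in $\lsup/(\epsilon\delta)$. It is enough that the scheme be valid on collinear samples of size $m$.
\end{theorem}

\begin{proof}
Fix a direction $i$ and $a\in\prod_{j\neq i}X_j$. Sequences of labeled points on the line determined by $a$ correspond to collinear samples, by repeating each $a_j$. Their subsamples are of the same form. Hence $\rho_m$ induces a one-variable reconstruction map on this line, measurably in $a$. Lemma~\ref{lem:unary} gives predictors for all lines, with a common constant $C$.

Given $\gamma\in(0,1]$, choose $n_k,n_{k-1},\ldots,n_1$ in this order so that
\[
Cn_i^{-1/3}\prod_{j>i}n_j\leq\gamma/k.
\]
We can take $n(\gamma)=\max_in_i$ polynomial in $1/\gamma$. Let $F$ be realizable, let $(x,y)$ be a random sample of size $n(\gamma)$, and let $z\sim\mu$ be independent of it. For $0\leq i\leq k$ and $\beta\in\prod_{j>i}[n_j]$, put
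\[
p_{i,\beta}=(z_1,\ldots,z_i,x_{i+1,\beta_{i+1}},\ldots,x_{k,\beta_k}).
\]
The labels of the points $p_{0,\beta}$ are known. For $i=1,\ldots,k$, the point $p_{i,\beta}$ and the points $p_{i-1,(v,\beta)}$, $v\in[n_i]$, lie on one line in direction $i$. Guess the label of the former by giving the predictor of this line the labels already obtained for the latter. The last guess defines $H(z)$.

Appending $z$ to $x$ gives a random sample, which is almost surely realizable. So are all collinear samples formed from it. As $\ell$ is definite, $F$ is almost surely admissible on the points involved in each call to a predictor. In each call, the line is independent of the i.i.d.\ points $z_i,x_{i,1},\ldots,x_{i,n_i}$. If $H(z)\neq F(z)$, then some call received correct labels and returned a wrong one. Therefore
\[
\PP[H(z)\neq F(z)]\leq\sum_{i=1}^kCn_i^{-1/3}\prod_{j>i}n_j\leq\gamma,
\]
and so $\EE L_{\mu,F}(H)\leq\gamma\lsup$. On a sample of size $n$, run this rule with $\gamma=1/j$ for the largest $j\leq n$ such that $n(1/j)\leq n$, or output a constant if there is no such $j$. Markov's Inequality finishes the proof.
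\end{proof}

For finite label sets there is a second threshold, smaller by a factor of $k$. Below it, only classically learnable classes remain.

\begin{theorem}\label{thm:partcollapse}
Let $Y$ be finite and let $\ell$ be definite. Each of the following implies the next.
\begin{enumerate}
\item $\cH$ has a compression scheme with $s_m$ and $h_m$ bounded.
\item $\cH$ has a compression scheme satisfying~\eqref{eq:CO}.
\item Some selection scheme is valid at some $m$ with $ks_m<\floor{m/2}$.
\item $\cH$ has finite Natarajan dimension as a family of functions on $Z$.
\end{enumerate}
All four are equivalent if $Z$ is countable, or if schemes are not required to be measurable.
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. Assume (iii), write $s=s_m$, and let $g=h_m|Y|^{s^k}m^{ks}$. Suppose that $\cH$ shatters $a_1,\ldots,a_N\in Z$ with labels $y_v^0,y_v^1$, where $N=N(m,g)$. For $|S|\leq ks$, consider the samples of size $s$ whose points in each $X_i$ are $i$th coordinates of tuples $a_v$ with $v\in S$, with arbitrary labels and headers. They have at most $g$ reconstructions $H$. Let $\cG_S$ consist of the corresponding vectors $(\one[H(a_v)=y_v^1])_v$.

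Apply Lemma~\ref{lem:ramsey} with $ks$ in place of $s$ to get $W$ and $\omega$. The coordinates of the tuples $a_v$, $v\in W$, form a sample of size $m$. Label it by a member of $\cH$ realizing $\omega$. Its compression uses coordinates of at most $ks$ of these tuples, and the reconstruction is correct on all of them. This contradicts the choice of $W$ and $\omega$, and proves (iv).

Now assume (iv). By Natarajan's Lemma, each family $\{H^{-1}(y):H\in\cH\}$ has finite VC dimension. The theorem of Moran--Yehudayoff~\cite{MY16} gives a constant $c$ such that, for each of these families, the labels of any finite realizable sample can be recovered from at most $c$ of its examples and $c$ bits. Apply this, for each $y$, to the $m^k$ tuples of a partite sample. Select a subsample of size $\min\{m,c|Y|\}$ containing all retained tuples, and put their positions in it and the extra bits in the header. This proves (i). On a countable domain all the maps are measurable.
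\end{proof}

The next examples show that both thresholds are exact and that learnability does not imply compression.

\begin{proposition}\label{prop:partex}
Let $X_i=\NN_+$, let $Y=\{0,1\}$, and let $\ell$ be the $0/1$-loss.
\begin{enumerate}
\item The class of all hypotheses is not $k$-PAC learnable, but it has a compression scheme with $s_m=\floor{m/2}$.
\item The indicators of subsets of the diagonal $\{(u,\ldots,u):u\in\NN_+\}$ have infinite Natarajan dimension and a compression scheme with $s_m=\lceil\floor{m/2}/k\rceil$. For $k\geq2$, Theorem~\ref{thm:part} applies to this class, although it has no compression scheme satisfying~\eqref{eq:CO}.
\item Let $k\geq2$. The hypotheses $z\mapsto\one[(z_1,z_2)\in M]$, where $M\subseteq X_1\times X_2$ is a finite matching, form a $k$-PAC learnable class. Every scheme for it that is valid at $m$ has $s_m\geq\floor{m/2}$.
\end{enumerate}
\end{proposition}

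\begin{proof}
A finite set $K\subseteq\NN_+$ cuts $\NN_+$ into at most $2|K|+1$ \emph{cells}: its points and the intervals of its complement. If $K$ contains the second, fourth, sixth, \ldots\ smallest elements of a finite set $U$, then the elements of $U$ lie in distinct cells. We say that these $\floor{|U|/2}$ points \emph{separate} $U$. Selecting more points does no harm.

For (i), separate the sample points in each coordinate, and let the header give a label for each product of cells. For non-learnability at sample size $n$, take each $\mu_i$ uniform on $[2n]$ and choose $F$ uniformly at random on $[2n]^k$. At least half of the tuples are unseen, so every learner has expected loss at least $1/4$.

For (ii), let $U$ be the set of points that occur in all $k$ coordinates of the sample. Separate $U$, sharing the required points among the $k$ coordinates. The header gives a label for each cell of the diagonal, and the reconstruction vanishes off the diagonal. The last assertion follows from $s_4=1$ and Theorem~\ref{thm:partcollapse}.

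In (iii), the class is countable and its slices have VC dimension at most one, so it is $k$-PAC learnable by~\cite{CM24}. Suppose that a scheme is valid at $m$ with $s=s_m<\floor{m/2}$. As $y'$ and $\eta$ vary, we get finitely many maps $(x',z)\mapsto\rho_m(x',y',\eta)(z)$ from $\NN_+^{ks+k}$ to $\{0,1\}$. By Ramsey's Theorem, there is an infinite set on which each of them depends only on the order type of its argument. In this set, choose
\[
x_{1,1}<\cdots<x_{1,m}<x_{2,1}<\cdots<x_{k,m},
\]
and label the sample using $M=\{(x_{1,j},x_{2,j}):j\in[m]\}$. In the first coordinate, the selection misses two consecutive indices $j,j+1$. The reconstruction then takes the same value on the tuples indexed by $(j,j,\ldots,j)$ and $(j+1,j,\ldots,j)$. Their labels are $1$ and $0$, a contradiction.
\end{proof}

\section{Non-partite setting}

A non-partite sample cannot be confined to a line: it also has labels on tuples that use several of the varying points. When $Y$ is infinite, these labels may carry an unbounded amount of information, so the proof of Theorem~\ref{thm:part} does not transfer. We will instead show that the labelings allowed by the scheme have bounded packing numbers.

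\begin{definition}[Non-partite setting]\label{def:nonpart}
Let $Z=X^k$ and $S_k=([k])_k$. Hypotheses are measurable maps $Z\to Y$.
\begin{enumerate}
\item A \emph{labeled sample} of size $m$ is a pair $(x,y)\in X^m\times Y^{([m])_k}$. An injection $\beta\colon[n]\to[m]$ gives the \emph{subsample} $\beta^*(x,y)$, where $(\beta^*x)_v=x_{\beta(v)}$ and $(\beta^*y)_\alpha=y_{\beta\circ\alpha}$. A hypothesis $H$ labels $x$ by $H^*(x)_\alpha=H(\alpha^*x)$.
\item A \emph{loss} is a measurable $\ell\colon Z\times Y^{S_k}\times Y^{S_k}\to\RR_{\geq0}$. It is \emph{definite} if it vanishes exactly when its last two arguments are equal.
\item For a probability measure $\mu$ on $X$, we put $L_{\mu,F}(H)=\EE_{z\sim\mu^k}\,\ell(z,H^*(z),F^*(z))$. The empirical loss $L_{x,y}(H)$ is the average of $\ell(\alpha^*x,H^*(\alpha^*x),\alpha^*y)$ over $\alpha\in([m])_k$, and is $0$ if $m<k$.
\end{enumerate}
Random samples have i.i.d.\ points of law $\mu$. Realizability, learnability and schemes are then as in Definitions~\ref{def:part} and~\ref{def:partcomp}.
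\end{definition}

In~\cite{CO26}, the empirical loss depends on a choice of an order for each $k$-set, and a scheme must work for every choice. The loss above is the average over these choices, so their schemes are schemes in our sense. For finite $Y$ and definite $\ell$, the two notions coincide.

Until the end of the proof of Theorem~\ref{thm:nonpart}, fix a definite loss and a scheme that is valid at $m$, with $s=s_m<\floor{(m-k+1)/2}$ and $h=h_m$. Call a labeled sample of size $m$ \emph{recoverable} if some subsample of size $s$ and some header have a reconstruction that matches all its labels. This is a measurable condition, and realizable samples satisfy it. We first reduce the possible labels to a finite list.

\begin{lemma}\label{lem:list}
For every $\gamma>0$ there are $n_0,T$ and a measurable rule that turns a labeled sample of size $n_0$ into hypotheses $H_1,\ldots,H_T$, with the following property. For every $\mu$ and realizable $F$, a random sample and an independent $z\sim\mu^k$ satisfy
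\[
\PP\bigl[F(z)\notin\{H_1(z),\ldots,H_T(z)\}\bigr]\leq\gamma.
\]
\end{lemma}

\begin{proof}
We first add one point. Fix $r$, let $n$ be large, and suppose that we are given a random labeled sample $x_1,\ldots,x_n$ and a fresh unlabeled point $x_{n+1}$. Let $\alpha$ be an injective $k$-tuple with image $A\cup\{n+1\}$, where $A\subseteq[r]$. As candidates for its label, take the values at $\alpha^*x$ of all reconstructions from subsamples with indices in $[n]$.

For $v\in[n+1]\setminus A$, let $\alpha^v$ be $\alpha$ with $n+1$ replaced by $v$. Call $v$ \emph{bad} if no reconstruction from indices in $[n+1]\setminus\{v\}$, labeled by $F$, is correct on $\alpha^v$. If $m-k+1$ indices were bad, they would form with $A$ a sample of size $m$, which is almost surely recoverable. As $s<m-k+1$, one of them would be left unselected, contrary to being bad. By symmetry, $n+1$ is bad with probability at most $m/(n+2-k)$.

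There are at most $(r+1)^k$ tuples $\alpha$ to consider. Taking all combinations of their candidates gives a list of labelings of $(x_{n+1},x_1,\ldots,x_r)$, of length bounded in terms of $n,r,k,m,h$. For large $n$, it misses the true labeling with probability at most $\gamma/k$.

Now put $n_k=k$. For $j=k,\ldots,1$, let $n_{j-1}\geq n_j$ be large enough for the above with $r=n_j-1$. Add the points $z_1,\ldots,z_k$ one at a time, applying the above to every labeling in the current list. After $j$ steps we have a list of labelings of the i.i.d.\ sequence $(z_j,\ldots,z_1,x_1,\ldots,x_{n_j-j})$. Each step loses the true labeling with probability at most $\gamma/k$. The final list gives the values $H_t(z)$.
\end{proof}

A \emph{code} on $[n]$ is a map $p\colon([n])_k\to\{0,\ldots,T\}$. The value $t>0$ will refer to $H_t$, and $0$ to a label outside the list. Let $d(p,q)$ be the fraction of tuples on which $p$ and $q$ differ. A family of codes is \emph{$\epsilon$-separated} if distinct members have distance greater than $\epsilon$.

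\begin{definition}[Cubes]
Let $A=\{N+1,\ldots,N+k-1\}$. An \emph{$N$-cube} is a family $(c^\omega)_{\omega\in\{0,1\}^N}$ of codes on $[N]\cup A$ such that:
\begin{enumerate}
\item no $c^\omega$ takes the value $0$;
\item $c^\omega_\alpha$ depends on $\omega$ only through its restriction to $\im(\alpha)\cap[N]$;
\item for each $v\in[N]$ there is a tuple $\alpha_v$ with image $A\cup\{v\}$ such that $c^\omega_{\alpha_v}$ changes when $\omega_v$ changes.
\end{enumerate}
A family $\cP$ of codes on $[n]$ \emph{contains} this cube if there is an injection $\beta\colon[N+k-1]\to[n]$ such that all $c^\omega$ lie in $\beta^*(\cP)$.
\end{definition}

In the next lemma it is essential that $\theta$ does not depend on $T$, because making the list more accurate also makes it longer.

\begin{lemma}\label{lem:packing}
Let $\epsilon,\theta\in(0,1)$ satisfy $2^N(N+k)^k\theta<(\epsilon/k)^N$. For every $T$ there is $M$ such that the following holds for all $n\geq k$. If an $\epsilon$-separated family of codes on $[n]$ contains no $N$-cube, and each member vanishes on at most a $\theta$ fraction of tuples, then the family has at most $M$ members.
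\end{lemma}

We use the Aldous--Hoover Theorem in the following form~\cite[Theorem~7.22]{Kal05}. If the law of a finite-valued array indexed by $(\NN_+)_d$ is invariant under permutations of $\NN_+$, then it is the law of an array $\alpha\mapsto f((\xi_{\alpha(J)})_{J\subseteq[d]})$. Here $f$ is measurable, and the $\xi_B$, for finite $B\subseteq\NN_+$, are independent and uniform on $[0,1]$.

\begin{proof}
Suppose that there is a sequence of such families $\cP$ with $|\cP|\to\infty$, and hence $n\to\infty$. For each of them, take independent uniform $p^1,p^2,\ldots\in\cP$ and $u_1,u_2,\ldots\in[n]$. For $\alpha\in(\NN_+)_k$, put $C^j_\alpha=p^j_{u\circ\alpha}$, or $0$ if $u\circ\alpha$ is not injective. By compactness, a subsequence of these arrays converges in law. From now on, $C$ denotes the limit. Its law is invariant under permutations of the upper indices and, separately, of the points. It also has the following properties.
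\begin{itemize}
\item[(a)] $\PP[C^j_\alpha=0]\leq\theta$.
\item[(b)] Almost surely, no choice of $2^N$ restrictions of the $C^j$ to $[N+k-1]$ forms an $N$-cube.
\item[(c)] If $\Delta_r$ is the fraction of $r$ fixed disjoint tuples on which $C^1$ and $C^2$ differ, then $\EE\max\{0,\epsilon-\Delta_r\}\leq r^{-1/2}$.
\end{itemize}
Indeed, (a), (c) and each of the countably many choices in (b) involve finitely many entries, so they can be checked before the limit, up to $o(1)$. Any fixed number of the $u_v$ are distinct with probability $1-o(1)$, which gives (a) and (b). For (c), we have $p^1\neq p^2$ with probability $1-o(1)$. Given such $p^1,p^2$, the variable $\Delta_r$ has mean at least $\epsilon-o(1)$ and variance at most $1/r$.

Apply the Aldous--Hoover Theorem with $d=k+1$ to the array $(j,\alpha)\mapsto C^j_\alpha$, for $j\notin\im(\alpha)$. Its restriction to odd $j$ and tuples of even points has, after reindexing, the law of $C$. We may thus assume that
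\[
C^j_\alpha=f\bigl((\xi_{\alpha(J)})_{J\subseteq[k]},(\zeta^j_{\alpha(J)})_{J\subseteq[k]}\bigr),
\]
with all $\xi_B$ and $\zeta^j_B$ independent and uniform.

We next show that $f$ depends substantially on the variables $\zeta_B$ with $B\neq\varnothing$. Let $\iota=(1,\ldots,k)$. Let $\phi_{a,b}\in L^2([0,1]^{2^k-1};\RR^{T+1})$ send $(\xi_B)_{\varnothing\neq B\subseteq[k]}$ to the conditional law of $C^1_\iota$ given these variables and given $\xi_\varnothing=a$, $\zeta^1_\varnothing=b$. Conditionally on $(\xi_\varnothing,\zeta^1_\varnothing,\zeta^2_\varnothing)=(a,b,b')$, the pairs $(C^1_\alpha,C^2_\alpha)$ on disjoint tuples are i.i.d. So $\Delta_r\to1-\langle\phi_{a,b},\phi_{a,b'}\rangle$ by the law of large numbers. By (c),
\[
\langle\phi_{a,b},\phi_{a,b'}\rangle\leq1-\epsilon\qquad\text{for almost all }(a,b,b').
\]
For almost every $a$, continuity of the inner product extends this inequality to all pairs in the support of the law of $b\mapsto\phi_{a,b}$, including pairs of equal elements. The support has full measure because the Hilbert space is separable. Hence $\lVert\phi_{a,b}\rVert^2\leq1-\epsilon$ almost everywhere. It follows that resampling all $\zeta^1_B$ with $B\neq\varnothing$ changes $C^1_\iota$ with probability at least $\epsilon$.

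Carry out this resampling in $k$ rounds, where round $i$ resamples every $\zeta^1_B$ with $i\in B$. Each round preserves the joint law of the variables. So there is $i\in[k]$ such that round $i$ alone changes $C^1_\iota$ with probability at least $\epsilon/k$.

We now build a cube. For $B\subseteq[N]\cup A$ and $\tau\in\{0,1\}^{B\cap[N]}$, take new independent uniform variables $\zeta_{B,\tau}$, and put
\[
c^\omega_\alpha=f\bigl((\xi_{\alpha(J)})_{J\subseteq[k]},(\zeta_{\alpha(J),\,\omega|_{\alpha(J)\cap[N]}})_{J\subseteq[k]}\bigr).
\]
Condition (ii) holds by construction. Let $\alpha_v$ have $v$ in position $i$ and the elements of $A$, in increasing order, in the other positions. The event that $c^\omega_{\alpha_v}$ changes with $\omega_v$ has probability at least $\epsilon/k$. These $N$ events are conditionally i.i.d.\ given the variables indexed by subsets of $A$. By Jensen's Inequality, (iii) holds with probability at least $(\epsilon/k)^N$. Each $c^\omega$ has the law of the restriction of $C^1$, so by (a), condition (i) fails with probability at most $2^N(N+k)^k\theta$. Thus $(c^\omega)_\omega$ is an $N$-cube with positive probability.

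Finally, given all the $\xi_B$, the restrictions of $C^1,C^2,\ldots$ to $[N+k-1]$ are i.i.d.\ on a finite set, and each $c^\omega$ has this same conditional law. So almost surely every $c^\omega$ occurs among these restrictions. This contradicts (b).
\end{proof}

We can now prove the counterpart of Theorem~\ref{thm:part}.

\begin{theorem}\label{thm:nonpart}
Let $\cH$ be a non-partite $k$-ary class with any standard Borel label space, and let $\ell$ be a bounded definite loss. Suppose that a selection scheme is valid at some $m$ with
\[
s_m<\floor{(m-k+1)/2}.
\]
Then $\cH$ is $k$-PAC learnable, with a guarantee that depends only on $k,m,h_m,\lsup,\epsilon$ and $\delta$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$ and choose the parameters in the following order. Let $N=N(m-k+1,h(2m)^s)$, and let $\theta$ be as in Lemma~\ref{lem:packing}. Take $n_0,T$ from Lemma~\ref{lem:list} with $\gamma=\epsilon\theta$. Take $M\geq1$ from Lemma~\ref{lem:packing}, and let $n\geq2Mk^2/\epsilon$. We give a rule that uses $n_0+n-k$ sample points and errs on a fresh tuple with probability at most $10\epsilon$.

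Use the first $n_0$ points to obtain $H_1,\ldots,H_T$. Let $x\in X^n$ consist of the other $n-k$ points, followed by the test tuple. A code $p$ on $[n]$ assigns the label $H_{p_\alpha}(\alpha^*x)$ to each $\alpha$ with $p_\alpha\neq0$. Let $\cP(x)$ be the set of codes $p$ such that:
\begin{itemize}
\item $p$ vanishes on at most a $\theta$ fraction of tuples;
\item if $p_\alpha=t>0$, then $H_t(\alpha^*x)\neq H_{t'}(\alpha^*x)$ for all $1\leq t'<t$;
\item every subsample of size $m$ on which $p$ has no zero is recoverable, with the labels assigned by $p$.
\end{itemize}
The \emph{true code} $p^\circ$ sends $\alpha$ to the least $t$ with $H_t(\alpha^*x)=F(\alpha^*x)$, or to $0$ if there is none. It almost surely satisfies the last two conditions. By Markov's Inequality, $\PP[p^\circ\notin\cP(x)]\leq\gamma/\theta=\epsilon$.

We claim that $\cP(x)$ contains no $N$-cube. A cube would give points $u\in X^{N+k-1}$ and labelings $y^\omega$ of $u$. By the second condition, the two labels $a_v^0,a_v^1$ given to $\alpha_v$ for $\omega_v=0,1$ are distinct. For $S\subseteq[N]$ with $|S|\leq s$, let $\cG_S$ consist of the vectors
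\[
\Bigl(\one\bigl[\rho_m(\sigma^*(u,y^\omega),\eta)(\alpha_v^*u)=a_v^1\bigr]\Bigr)_{v\in[N]},
\]
over all injections $\sigma\colon[s]\to S\cup A$, all $\omega$ and all $\eta$. By cube condition (ii), only $\omega|_S$ matters, so $|\cG_S|\leq h(2m)^s$. Take $W,\omega$ from Lemma~\ref{lem:ramsey}. The subsample of $(u,y^\omega)$ on $W\cup A$ has size $m$, so it is recoverable. This gives a member of some $\cG_S$ with $S\subseteq W$ that agrees with $\omega$ on $W$, a contradiction.

By Lemma~\ref{lem:packing}, every $\epsilon$-separated subset of $\cP(x)$ has size at most $M$. For $p\in\cP(x)$, let $\lambda_p$ be the fraction of the inclusion-maximal such subsets that contain $p$. Then $\sum_p\lambda_p\leq M$. For any code $q$, define the weights
\[
w_p(q)=\lambda_p\max\{0,2\epsilon-d(p,q)\}.
\]
Let $q^\alpha$ be $p^\circ$ with the entries of all tuples meeting $\im(\alpha)$ replaced by $0$. Let $t(\alpha)$ be the least $t$ that maximizes $\sum_{p:p_\alpha=t}w_p(q^\alpha)$. For the test tuple $\alpha$, the code $q^\alpha$ can be computed from the sample. The rule predicts $H_{\max\{1,t(\alpha)\}}(\alpha^*x)$. It is measurable, as it involves finitely many measurable tests.

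Suppose that $p^\circ\in\cP(x)$. Each maximal separated subset has a member within distance $\epsilon$ of $p^\circ$, so $R:=\sum_pw_p(p^\circ)\geq\epsilon$. For every $\alpha$ we have $d(p^\circ,q^\alpha)\leq k^2/n$, and hence
\[
\sum_p|w_p(q^\alpha)-w_p(p^\circ)|\leq Mk^2/n\leq R/2.
\]
Put $B_\alpha=\sum_{p:p_\alpha\neq p^\circ_\alpha}w_p(p^\circ)$. If $t(\alpha)\neq p^\circ_\alpha$, then the wrong votes weigh at least as much as the correct ones under $w(q^\alpha)$. So $B_\alpha\geq(R-B_\alpha)-R/2$, that is, $B_\alpha\geq R/4$. On the other hand, the average of $B_\alpha$ over $\alpha\in([n])_k$ is
\[
\sum_pw_p(p^\circ)\,d(p,p^\circ)\leq2\epsilon R.
\]
Thus $t(\alpha)\neq p^\circ_\alpha$ for at most an $8\epsilon$ fraction of tuples.

The construction commutes with permutations of $[n]$, and $x$ is i.i.d.\ and independent of the list. So, for the test tuple, the event that $p^\circ\in\cP(x)$ and $t(\alpha)\neq p^\circ_\alpha$ has probability at most $8\epsilon$. Adding the events $p^\circ\notin\cP(x)$ and $p^\circ_\alpha=0$, the rule errs with probability at most $10\epsilon$. A union bound over orientations shows that its expected total loss is at most $10\epsilon\,k!\,\lsup$. Since $\epsilon$ was arbitrary, we conclude as in Theorem~\ref{thm:part}.
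\end{proof}

The second threshold and the examples also have non-partite versions.

\begin{theorem}\label{thm:nonpartcollapse}
Theorem~\ref{thm:partcollapse} holds in the non-partite setting, with the inequality in \textup{(iii)} replaced by $s_m<\floor{m/(2k)}$.
\end{theorem}

\begin{proof}
For (iii)$\Rightarrow$(iv), let $s=s_m$, $w=\floor{m/k}$ and $g=h_m|Y|^{s^k}m^s$, so that $s<\floor{w/2}$. Suppose that $a_1,\ldots,a_N\in X^k$ are shattered, where $N=N(w,g)$. For $|S|\leq s$, define $\cG_S$ as before, using the samples whose points are entries of tuples $a_v$ with $v\in S$. Then $|\cG_S|\leq g$, and Lemma~\ref{lem:ramsey} gives $W,\omega$. Concatenate the tuples $a_v$, $v\in W$, repeat points to reach length $m$, and label by a hypothesis realizing $\omega$. The selected points come from at most $s$ of these tuples, which gives the same contradiction. The other implications are unchanged, except that for (iv)$\Rightarrow$(i) we select $\min\{m,kc|Y|\}$ points.
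\end{proof}

\begin{proposition}\label{prop:nonpartex}
Let $X=\NN_+$, let $Y=\{0,1\}$, and let $\ell(z,y,y')=\one[y\neq y']$.
\begin{enumerate}
\item The indicators of subsets of $\{(1,\ldots,k-1,u):u\geq k\}$ are not $k$-PAC learnable, but they have a compression scheme with $s_m=\floor{(m-k+1)/2}$ for all $m\geq k$.
\item The indicators of subsets of $\{(kv+1,\ldots,kv+k):v\in\NN\}$ have infinite Natarajan dimension and a compression scheme with $s_m=\floor{m/(2k)}$.
\item For $k\geq2$, the class of Proposition~\ref{prop:partex}\textup{(iii)} is non-partite $k$-PAC learnable. Every scheme for it that is valid at $m\geq\max\{4,k+1\}$ has $s_m\geq\floor{m/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), all labels vanish unless the sample contains $1,\ldots,k-1$. In that case it has at most $m-k+1$ other points. Separate them, and record a label for each cell. For non-learnability at sample size $n$, give mass $1/k$ to each of $1,\ldots,k-1$, spread the rest uniformly on $2n$ other points, and choose the subset at random. Every learner has expected loss at least $k^{-k}/4$.

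In (ii), the sample contains at most $\floor{m/k}$ of the listed tuples. Separate their first entries, and again record a label for each cell.

In (iii), a random non-partite sample of size $kn$ contains a random partite sample of size $n$. So the partite learner applies, at the cost of a factor $k!$ in the loss. Let $r=\floor{m/2}$ and suppose that $s_m<r$. Choose $x_1<\cdots<x_m$ in an infinite set on which reconstructions depend only on labels, headers and order types. Label the sample using $M=\{(x_{2j},x_{2j+1}):j\in[r]\}$, where the index $2r+1$ is read as $1$. The selection misses a pair $\{2j-1,2j\}$. Extend $(2j,2j+1)$ and $(2j-1,2j+1)$ to injective $k$-tuples by the same $k-2$ further indices. The two tuples have different labels and the same reconstructed value, a contradiction.
\end{proof}

\section{Discussion and final remarks}

Our two main learners are improper and are not efficient. The constant in Theorem~\ref{thm:part} comes from Ramsey's Theorem, and the proof of Theorem~\ref{thm:nonpart} gives no explicit guarantee. We end with three comments on the hypotheses.

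\subsection{What remains of the converse?}

The obstacle to a converse identified in~\cite[\S4.1]{CO26} is that the minimax argument of~\cite{DMY16} needs distributions that are not products. Proposition~\ref{prop:partex}(iii) shows that this obstacle cannot be overcome. On a line, however, every distribution is a product, and this turns Theorem~\ref{thm:part} into a characterization.

\begin{proposition}
A partite class is $k$-PAC learnable with respect to the $0/1$-loss if and only if, for some $m$, a selection scheme with $s_m<\floor{m/2}$ is valid on collinear samples of size $m$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:part}. For necessity we follow~\cite{DMY16}. Fix a positive integer $n\geq m^{\mathrm{PAC}}(1/4,1/2)$ and a realizable collinear sample of size $m$. For any distribution on its $m$ points, some sequence of $n$ of them makes the learner output a hypothesis of error at most $1/4$. By the Minimax Theorem, some distribution on these sequences makes the output wrong at each point with probability at most $1/4$. By Hoeffding's Inequality, the plurality vote of $t=\floor{8\ln m}+1$ independent outputs is wrong at some point with probability at most $me^{-t/8}<1$. Fix a successful vote, select the at most $nt$ points that it uses, and record the direction and the sequences in the header. For large $m$, we have $nt<\floor{m/2}$.
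\end{proof}

\subsection{Losses that are not definite}\label{subsec:general}

Definiteness cannot simply be dropped, even for $k=1$. Fix $\lambda\in(0,1)$. Let $Y$ consist of the points of $[0,1)$ and the finite unions of rational subintervals of total length at most $\lambda$. A guess has loss $0$ if it equals or contains the true label, and loss $1$ otherwise. Let $\cH=[0,1)^{\NN}$.

Cut $[0,1)$ into $q=\lceil m/\lambda\rceil$ equal intervals. Any $m$ labels are covered by $m$ of them, so constant hypotheses give a compression scheme with $s_m=0$ and $h_m=\binom qm$. Yet $\cH$ is not learnable: if the labels are independent and uniform, any guess at an unseen point has expected loss at least $1-\lambda$. The limit of $(\ln h_m)/m$ tends to $0$ as $\lambda\to1$. So for general losses, the $o(m)$ in~\eqref{eq:CO} cannot be replaced by $cm$ for any $c>0$.

In this generality one can still improve the rate. Let $K=h_m(m)_{s_m}^k$ and $r=m-s_m$ in the partite setting, and let $K=h_m(m)_{s_m}$ and $r=\floor{(m-s_m)/k}$ in the non-partite setting. For fixed $k$ and $\ell$, the error bound of~\cite{CO26} has order $\sqrt{\ln(K/\delta)/m}$. Applying the argument of~\cite{LW86} to disjoint tuples removes the square root.

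\begin{proposition}
Let $\ell$ be any bounded loss, let a scheme be valid at $m$, and suppose that $r\geq1$. For realizable $F$, a random sample of size $m$ satisfies, with probability at least $1-\delta$,
\[
L_{\mu,F}\bigl(\rho_m(\kappa_m(x,y))\bigr)\leq\frac{\lsup\ln(K/\delta)}{r}.
\]
\end{proposition}

\begin{proof}
Let $\epsilon$ be the right-hand side. Fix one of the $K$ choices of selected indices and header, and condition on the selected points. If the reconstruction has total loss greater than $\epsilon$, then its loss on a fresh tuple is positive with probability greater than $\epsilon/\lsup$. The other points contain $r$ disjoint, hence independent, tuples. So the empirical loss vanishes with probability at most $e^{-\epsilon r/\lsup}=\delta/K$. A union bound finishes the proof.
\end{proof}

\subsection{The output class}\label{subsec:meas}

In~\cite{CO26}, the outputs of a learner must lie in a class with a suitable $\sigma$-algebra. A standard Borel structure with measurable evaluation suffices. For countable $Z$ we can use $Y^Z$, which covers all our examples, and the case $|Y|=1$ is trivial. In the remaining case, we modify a learner so that distinct inputs give distinct outputs. Its range then inherits the standard Borel structure of the inputs.

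Name two labels $0$ and $1$. Choose countable sets $E_1,E_2,\ldots\subseteq Z$ such that any two share exactly one point, no three share a point, and each has infinitely many private points. A random sample of size $n$ contains $r=\floor{n/k}$ independent tuples in fixed positions. Let $j\leq2r+1$ be least such that $E_j$ contains none of them. On the private points of $E_j$, overwrite the output by a Borel injective binary encoding of the input. On the point shared with $E_{j'}$, overwrite it by $\one[j<j']$.

The new learner is measurable and injective. The probability that the chosen $E_j$ has measure greater than $\epsilon$ is at most $(2r+1)e^{-\epsilon r}$, which tends to $0$. Since the loss is bounded, it is still a $k$-PAC learner.

\end{document}
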